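# Robust Discrete Optimization Under Uncorrelated Ellipsoidal Uncertainty With Few Nominal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how good a robust solution can be guaranteed if the nominal problem may be solved only $k$ times. We consider 0-1 minimization in $n$ variables, with nonnegative nominal costs and an ellipsoidal uncertainty set for uncorrelated data. The feasible set is accessible only through a routine that minimizes linear functions. We show that the best approximation ratio of a deterministic method is $n^{1/4^k}$, up to absolute constant factors. For $\epsilon\le 1/16$ and $n\ge 8\log_2(1/\epsilon)$, we show that the number of nominal problems a deterministic method needs for ratio $1+\epsilon$ differs by less than 4 from

$$\frac{1}{\sqrt{2\epsilon}}+\max\left\{0,\ \log_4\frac{\log n}{\log(1/\epsilon)}\right\}.$$

In the same range, randomization saves at most a constant factor, and a deterministic method that fixes its nominal problems in advance needs $\Omega(\log n)$ of them. Finally, we prove that the Frank-Wolfe type algorithm of Bertsimas and Sim, started from its smallest parameter value, is a 2-approximation algorithm.

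## 1 Introduction

An attractive way to solve a robust discrete optimization problem is to reduce it to a small number of nominal problems, so that existing solvers can be used unchanged. Bertsimas and Sim [3] give such a reduction for budgeted uncertainty. In [4] they study the ellipsoidal sets of Ben-Tal and Nemirovski [2], which for uncorrelated data lead to the objective $\boldsymbol{c}'\boldsymbol{x}+\Omega\sqrt{\boldsymbol{d}'\boldsymbol{x}}$. For fixed $\Omega$, they reach additive error $\epsilon$ with $O((nd_{\max})^{1/4}\epsilon^{-1/2})$ nominal problems. They also propose a Frank-Wolfe type algorithm that finds a local optimum. In their experiments it averages about six or seven iterations as $n$ grows from 200 to 20,000.

For nonnegative costs, Nikolova [12] obtains ratio $1+\epsilon$ with a number of nominal problems that is polynomial in $1/\epsilon$ and grows logarithmically with the range of the data. Magnanti and Stratila [11] show that $\Theta(\epsilon^{-1/2}\log(u/l))$ linear pieces are needed to approximate the square root within a factor $1+\epsilon$ on $[l,u]$. With one nominal problem per piece, this gives order $\epsilon^{-1/2}\log(nd_{\max}/d_{\min})$, where $d_{\min}$ is the least positive $d_j$. Atamtürk, Deck and Jeon [1] give a local search that also needs few iterations in experiments. Guarantees from a single nominal problem have been studied for finite scenario sets; see Goerigk and Hughes [7].

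On the negative side, Buchheim [5] proves exponential lower bounds on the number of nominal problems for general, correlated ellipsoids. Daskalakis, Diakonikolas and Yannakakis [6] prove lower bounds for approximating a whole bicriteria tradeoff curve when only weighted sums of the two criteria can be minimized.

These results leave open what a given number of nominal problems can achieve when their cost vectors are chosen freely. We know of no earlier treatment of this question for ellipsoidal sets. For nonnegative nominal costs and uncorrelated data, we obtain the following answers.

**(a)** With $k$ nominal problems, the best ratio of a deterministic method lies between $\frac16n^{1/4^k}$ and $2n^{1/4^k}$. The first cost vector we use is $n^{1/3}c_j^{4/3}+d_j^{2/3}$ (for $\Omega=1$). It lies outside the parametric family $\boldsymbol{c}+\theta\boldsymbol{d}$ used in [1, 4, 12].

**(b)** For $\epsilon\le1/16$ and $n\ge8\log_2(1/\epsilon)$, we determine within an additive constant the number of nominal problems that deterministic methods need for ratio $1+\epsilon$. It is $\Theta(\epsilon^{-1/2}+\log\log n)$ and does not depend on the magnitude of the data. For example, eleven nominal problems guarantee an error of at most 1% for every $n\le10^{17}$.

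**(c)** In the same range, randomized methods need the same order of nominal problems, and deterministic nonadaptive methods need $\Omega(\log n)$.

**(d)** The Frank-Wolfe type algorithm of [4], started from its smallest parameter value, has worst-case ratio exactly 2. With a suitable start it reaches ratio 4 after $\log_2\log_2n+O(1)$ nominal problems, which is asymptotically at most twice the minimum possible.

Our algorithms use two known ideas. Bisection at the geometric mean of two bounds is used by Hassin [8] and by Lorenz and Raz [10] for restricted shortest paths. The spacing of the parameter values in Section 4 is an adaptive version of the breakpoints in [4]. The order of the upper bound in (b) can be obtained by combining these ideas. Our main contributions are the exact exponent in (a), the exact leading terms in (b), and the matching lower bounds. The lower bounds apply to methods that see the feasible set only through the nominal routine, and do not exclude faster algorithms for particular problems.

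**Structure of the paper.** In Section 2, we define the model and state the two main theorems. In Sections 3 and 4, we prove their upper bounds, and in Section 5 their lower bounds. In Section 6, we treat randomized and nonadaptive methods. In Section 7, we analyze the Frank-Wolfe type algorithm. Section 8 concludes.

## 2 Formulation and Main Results

Let $X\subseteq\{0,1\}^n$ be nonempty and let $\boldsymbol{c},\boldsymbol{d}\ge\boldsymbol{0}$. Replacing $\boldsymbol{d}$ by $\Omega^2\boldsymbol{d}$, we may take $\Omega=1$. The robust problem is

$$G^*=\min_{\boldsymbol{x}\in X}F(\boldsymbol{x}),\qquad F(\boldsymbol{x})=\boldsymbol{c}'\boldsymbol{x}+s(\boldsymbol{x}),\qquad s(\boldsymbol{x})=\sqrt{\boldsymbol{d}'\boldsymbol{x}}. \tag{1}$$

A *method* knows $n$, $\boldsymbol{c}$ and $\boldsymbol{d}$, but not $X$. In a *call*, it submits any vector $\boldsymbol{u}\in\mathbb{R}^n$ and receives a minimizer of $\boldsymbol{u}'\boldsymbol{x}$ over $X$. Calls may depend on earlier answers. We count only calls and allow exact real arithmetic. Methods are deterministic unless stated otherwise.

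A method has *ratio* $\rho$ if it outputs some $\boldsymbol{x}\in X$ with $F(\boldsymbol{x})\le\rho G^*$, for all $X,\boldsymbol{c},\boldsymbol{d}$ and however the routine breaks ties. Let $\rho_k(n)$ be the infimum of the ratios of methods that make at most $k$ calls. Let $Q(n,\epsilon)$ be the least worst-case number of calls of a method with ratio $1+\epsilon$.

**Theorem 1** *For all $n,k\ge1$,*

$$\tfrac16\,n^{1/4^k}\le\rho_k(n)\le2\,n^{1/4^k}.$$

**Theorem 2** *Let $0<\epsilon\le1/16$, $n\ge2$ and $\Lambda=\max\{0,\log_4(\log n/\log(1/\epsilon))\}$. Then*

$$Q(n,\epsilon)<\frac1{\sqrt{2\epsilon}}+\Lambda+4.$$

*If in addition $n\ge8\log_2(1/\epsilon)$, then*

$$Q(n,\epsilon)>\frac1{\sqrt{2\epsilon}}+\Lambda-4.$$

For $n\ge32$ we may take $\epsilon=2^{-n/8}$. It follows that solving Problem (1) exactly requires $2^{\Omega(n)}$ calls. Thus the exact reduction to $n+1$ nominal problems, given in [4] for equal $d_j$, has no polynomial analogue for general $\boldsymbol{d}$.

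## 3 Structural Results

We begin with the first call. No choice of $\theta$ makes the cost vector $\boldsymbol{c}+\theta\boldsymbol{d}$ suitable. To see this, take $\boldsymbol{c}=(1,0,M^4,0)$ and $\boldsymbol{d}=(0,M^2,0,M^6)$ with $M$ large. If $\theta\le M^{-2}$, the answer may be worse than optimal by a factor $M$ on $X=\{\boldsymbol{e}_1,\boldsymbol{e}_2\}$. Otherwise this happens on $X=\{\boldsymbol{e}_3,\boldsymbol{e}_4\}$.

The two terms of $F$ are an $\ell_1$ norm and an $\ell_2$ norm. We replace both by the $\ell_{4/3}$ norm.

**Proposition 1** *Let $u_j=n^{1/3}c_j^{4/3}+d_j^{2/3}$. For all $\boldsymbol{x}\in\{0,1\}^n$,*

$$2^{-1/4}F(\boldsymbol{x})\le(\boldsymbol{u}'\boldsymbol{x})^{3/4}\le n^{1/4}F(\boldsymbol{x}).$$

*Hence every minimizer $\boldsymbol{y}$ of $\boldsymbol{u}'\boldsymbol{x}$ over $X$ satisfies $F(\boldsymbol{y})\le(2n)^{1/4}G^*$.*

**Proof :** Let $P=n^{1/4}\|(c_jx_j)_j\|_{4/3}$ and $S=\|(\sqrt{d_j}\,x_j)_j\|_{4/3}$. The standard inequalities between $\ell_p$ norms give

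$$\boldsymbol{c}'\boldsymbol{x}\le P\le n^{1/4}\boldsymbol{c}'\boldsymbol{x},\qquad s(\boldsymbol{x})\le S\le n^{1/4}s(\boldsymbol{x}).$$

Moreover, $(\boldsymbol{u}'\boldsymbol{x})^{3/4}=\|(P,S)\|_{4/3}$ lies between $2^{-1/4}(P+S)$ and $P+S$. ■

All later calls belong to the parametric family. For $\tau>0$ and $v\ge0$, let

$$\psi_\tau(v)=\begin{cases}\sqrt{\tau v}&\text{if }v\le\tau/4,\\ v+\tau/4&\text{if }v>\tau/4.\end{cases}$$

This function is increasing and concave. It satisfies $\psi_\tau(0)=0$ and $\psi_\tau(v)\le\max\{2v,\sqrt{\tau v}\}$.

**Proposition 2** *If $\boldsymbol{x}\in\{0,1\}^n$ and $v=(\boldsymbol{c}+\boldsymbol{d}/\tau)'\boldsymbol{x}$, then*

$$\min\{v,\sqrt{\tau v}\}\le F(\boldsymbol{x})\le\psi_\tau(v).$$

**Proof :** Write $s=s(\boldsymbol{x})$ and $F=F(\boldsymbol{x})$. The first inequality follows from

$$v=\boldsymbol{c}'\boldsymbol{x}+s^2/\tau\le F\max\{1,F/\tau\}.$$

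For the second, note that $F=v+s-s^2/\tau\le v+\tau/4$. If $v\le\tau/4$, then $s\le\sqrt{\tau v}\le\tau/2$. Since $s-s^2/\tau$ increases on $[0,\tau/2]$, we obtain $F\le\sqrt{\tau v}$. ■

In both algorithms below, $\bar{\boldsymbol{x}}$ denotes the best solution returned so far, and $U=F(\bar{\boldsymbol{x}})$ is updated after every call.

**Algorithm 1** *Bracketing the optimal value.*

**Input:** $\boldsymbol{c},\boldsymbol{d}\ge\boldsymbol{0}$, an integer $k\ge1$, and the nominal routine.

**Output:** A solution $\bar{\boldsymbol{x}}$ and a number $L\le G^*$ with $U\le2n^{1/4^k}L$.

**Algorithm:**

1. *(Initialization)* Submit the vector of Proposition 1 and set $L=U/(2n)^{1/4}$. If $U=0$, stop.
2. Repeat $k-1$ times: set $\tau=\sqrt{LU}$ and submit $\boldsymbol{c}+\boldsymbol{d}/\tau$. With $v$ the optimal value of this call, replace $L$ by $\max\{L,\min\{v,\sqrt{\tau v}\}\}$.

**Proposition 3** *The output of Algorithm 1 is as stated. In particular, the upper bound of Theorem 1 holds.*

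**Proof :** If $G^*=0$, the algorithm stops in Step 1. Suppose $G^*>0$, so that $L$, $U$ and every $v$ are positive. Propositions 1 and 2 show that $L\le G^*$ throughout.

Consider one iteration that changes $(L,U)$ to $(\hat L,\hat U)$, and let $R=U/L$. Then $\tau/L=U/\tau=\sqrt R$ and $\hat U\le\min\{U,\psi_\tau(v)\}$. There are three cases.

- If $v\le\tau/4$, then $\hat U\le\sqrt{\tau v}$ and $\hat L=\max\{L,v\}\ge\sqrt{Lv}$. Thus $\hat U/\hat L\le R^{1/4}$.
- If $\tau/4<v\le\tau$, then $\hat U\le2v$ and $\hat L\ge v$. Thus $\hat U/\hat L\le2$.
- If $v>\tau$, then $\hat U\le\min\{U,5v/4\}\le\sqrt{5Uv/4}$ and $\hat L\ge\sqrt{\tau v}$. Thus $\hat U/\hat L\le\sqrt{5/4}\,R^{1/4}$.

Since $\sqrt{5/4}\cdot2^{1/4}<2$, the bound $R\le2n^{1/4^i}$ implies $\hat U/\hat L\le2n^{1/4^{i+1}}$. After Step 1 the bound holds with $i=1$, and the claim follows by induction. ■

## 4 Approximation via an Adaptive Sweep

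We next reduce the ratio to $1+\epsilon$. As in [1, 4], we bound the square root by its tangents. For $t>0$,

$$\left(\boldsymbol{c}+\frac{\boldsymbol{d}}{2t^2}\right)'\boldsymbol{x}+\frac{t^2}2=F(\boldsymbol{x})+\frac12\left(\frac{s(\boldsymbol{x})}t-t\right)^2. \tag{2}$$

If $G^*$ were known, we would use values of $t$ spaced about $\sqrt{2\epsilon G^*}$ apart. Instead, we let the current value of $U$ set the spacing and move upward in $t$. A step may turn out to be too long because $U$ drops. In that case, we show that the previous call gives a stronger bound than is now needed, and that this surplus covers the gap.

**Algorithm 2** *The adaptive sweep.*

**Input:** $\boldsymbol{c},\boldsymbol{d}\ge\boldsymbol{0}$ with $n\ge2$, a number $0<\epsilon\le1/16$, and the nominal routine.

**Output:** A solution $\bar{\boldsymbol{x}}$ with $F(\bar{\boldsymbol{x}})\le(1+\epsilon)G^*$.

**Algorithm:**

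1. *(Initialization)* Run Algorithm 1 with the least $k\ge1$ such that $n^{1/4^k}\le1/(8\epsilon)$. If $U=0$, output $\bar{\boldsymbol{x}}$. Otherwise set $\delta=\epsilon/(1+\epsilon)$, $t_1=\sqrt{2\delta L}$ and $i=1$.
2. Submit $\boldsymbol{c}+\boldsymbol{d}/(2t_i^2)$. Let $U_i$ be the value of $U$ after this call.
3. If $t_i^2\ge(1-\delta)U_i$, output $\bar{\boldsymbol{x}}$. Otherwise set $t_{i+1}=t_i+\sqrt{2\delta U_i}$, increase $i$ by one, and return to Step 2.

**Proposition 4** *The output of Algorithm 2 is as stated, and the algorithm makes at most $\lceil\Lambda\rceil+\lceil1/\sqrt{2\epsilon}\,\rceil+2$ calls. In particular, the upper bound of Theorem 2 holds.*

**Proof :** We may assume $G^*>0$. After Step 1 we have $U/L\le1/(4\epsilon)$. By Eq. (2) and the optimality of the answer to the call at $t_i$,

$$F(\boldsymbol{x})\ge U_i-\frac12\left(\frac{s(\boldsymbol{x})}{t_i}-t_i\right)^2\qquad\forall\boldsymbol{x}\in X. \tag{3}$$

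We prove by induction that

$$F(\boldsymbol{x})\ge(1-\delta)U_i\qquad\text{for all }\boldsymbol{x}\in X\text{ with }s(\boldsymbol{x})\le t_i^2. \tag{4}$$

For $i=1$, inequality (3) gives $F(\boldsymbol{x})\ge U_1-\delta L\ge U_1-\delta F(\boldsymbol{x})$, which implies (4).

For the inductive step, since $U_{i+1}\le U_i$, it suffices to consider $s=s(\boldsymbol{x})\in(t_i^2,t_{i+1}^2]$. Let

$$h=\sqrt{2\delta U_i},\qquad\mu=\sqrt{U_{i+1}/U_i}\in(0,1],\qquad\kappa=t_{i+1}/t_i.$$

If $t_{i+1}-s/t_{i+1}\le\mu h$, then (3) at $t_{i+1}$ gives

$$F(\boldsymbol{x})\ge U_{i+1}-\mu^2h^2/2=(1-\delta)U_{i+1}.$$

Otherwise $s<t_{i+1}(t_i+(1-\mu)h)$, so that

$$0<s/t_i-t_i<h\,(1+(1-\mu)\kappa).$$

Now (3) at $t_i$ gives

$$F(\boldsymbol{x})\ge U_i\left(1-\delta(1+(1-\mu)\kappa)^2\right).$$

This is at least $(1-\delta)U_{i+1}$ provided that

$$\phi(\mu):=\delta(1+(1-\mu)\kappa)^2+(1-\delta)\mu^2\le1.$$

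The function $\phi$ is convex and $\phi(1)=1$. Since $t_i\ge t_1$ and $\epsilon\le1/16$,

$$1+\kappa\le2+\sqrt{U_i/L}\le2+\frac1{2\sqrt\epsilon}\le\frac1{\sqrt\epsilon}.$$

Thus $\phi(0)\le\delta/\epsilon<1$, and $\phi\le1$ on $[0,1]$. This proves (4).

At termination, any $\boldsymbol{x}\in X$ not covered by (4) has $F(\boldsymbol{x})\ge s(\boldsymbol{x})>t_i^2\ge(1-\delta)U_i$. Hence $U_i\le G^*/(1-\delta)=(1+\epsilon)G^*$.

It remains to count the calls. The values $U_i$ do not increase, so $t_i\ge(i-1)\sqrt{2\delta U_i}$. The stopping condition therefore holds once $(i-1)^2\ge(1-\delta)/(2\delta)=1/(2\epsilon)$. So Step 2 makes at most $\lceil1/\sqrt{2\epsilon}\,\rceil+1$ calls. Finally, $k=\lceil\Lambda\rceil+1$ satisfies $n^{1/4^k}\le\epsilon^{-1/4}\le1/(8\epsilon)$, which bounds the calls in Step 1. ■

Table 1 lists the resulting guarantees, computed with the least $k$ in Step 1.

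| $\epsilon$ | $n=10^3$ | $n=10^6$ | $n=10^{12}$ |
|---|---|---|---|
| 0.05 | 7 | 7 | 8 |
| 0.01 | 10 | 11 | 11 |
| 0.001 | 25 | 25 | 26 |

Table 1: Number of nominal problems that suffice for ratio $1+\epsilon$, for all $X$ and all $\boldsymbol{c},\boldsymbol{d}\ge\boldsymbol{0}$.

Like the scheme of [12], Algorithm 2 also works with an approximate routine.

**Corollary 1** *Suppose the routine solves nominal problems with nonnegative costs within a known factor $\alpha\ge1$. For $n\ge2$ and $0<\epsilon\le1/16$, ratio $\alpha(1+\epsilon)$ is attained with the number of calls in Proposition 4.*

**Proof :** Run both algorithms with $U=F(\bar{\boldsymbol{x}})/\alpha$, and let $v$ be the returned value divided by $\alpha$. Proposition 1 still gives $L\le G^*$ initially. Since $v$ is at most the optimal value of its call, this inequality is maintained.

The returned solution $\boldsymbol{y}$ satisfies $F(\boldsymbol{y})\le\psi_\tau(\alpha v)\le\alpha\psi_\tau(v)$, so the three cases in Proposition 3 are unchanged. The left side of (2) at any $\boldsymbol{x}\in X$ is at least $1/\alpha$ times its value at the returned solution, so (3) also holds. The proof of Proposition 4 then gives $U\le(1+\epsilon)G^*$. ■

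## 5 Lower Bounds

We identify 0-1 vectors with sets of *items*, and write $u(S)=\sum_{j\in S}u_j$. The function $F$ is monotone and subadditive on sets. A construction with fewer than $n$ items is padded with unused items.

We first remove negative costs. Given a nonempty family $Y$, let $X$ consist of all supersets of members of $Y$. Then $\min_XF=\min_YF$. If $S$ minimizes the positive part $\boldsymbol{u}^+$ over $Y$, then $S\cup\{j:u_j<0\}$ minimizes $\boldsymbol{u}$ over $X$. Thus a call for $X$ can be simulated by one nonnegative call for $Y$. In Sections 5 and 6 we may therefore assume that all calls are nonnegative, provided we require only that the output contain a member of $Y$.

Suppose now that a method receives answers that are valid for both $Y$ and $Y'\supseteq Y$. Its output must contain a member of $Y$, so its ratio is at least

$$\min_YF\,\big/\min_{Y'}F. \tag{5}$$

### 5.1 Hiding the Scale

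Fix integers $m\ge1$ and $k\ge0$. Let $R_0=m$ and $R_j=(2R_{j-1})^4$. We arrange the items in a complete binary tree of height $k$. Every node has a *scale*, and the root has scale 1. A node of height $j$ and scale $\lambda$ has the *interval* $[\lambda,\lambda R_j]$.

For a node of height $j\ge1$ and scale $\lambda$, put $M=2R_{j-1}$. The node owns

- a set $A$ of $M^4$ items, each with $(c,d)=(\lambda,0)$;
- a set $B$ of $M^4$ items, each with $(c,d)=(0,\lambda^2M^2)$.

Its *low child* has scale $2\lambda$ and interval $[2\lambda,\lambda M]$. Its *high child* has scale $2\lambda M^3$ and interval $[2\lambda M^3,\lambda M^4]$. Both intervals lie in that of the parent.

Each leaf may own up to $3m$ further items. By induction, a subtree of height $j$ has at most $3R_j$ items, since $2R_j+6R_{j-1}\le3R_j$. As $3R_j\le(3R_{j-1})^4$, the total number of items is at most

$$(3m)^{4^k}. \tag{6}$$

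**Proposition 5** *Against any method, the first $k$ calls can be answered so that the following holds. There are a leaf of scale $\lambda$ and sets $S_1,\dots,S_k,H$ of non-leaf items such that:*

**(a)** *$F(S_i)\ge m\lambda$ for all $i$, and $F(H)\le\lambda$.*

**(b)** *The answers are valid for every family consisting of $S_1,\dots,S_k$ and any number of supersets of $H$.*

**Proof :** We start at the root and descend one level per call. Let $\boldsymbol{u}\ge\boldsymbol{0}$ be the $i$th call, and let $A,B$ be the item sets of the current node.

- If $u(A)\le u(B)$, set $D_i=A$ and $H_i=B$, and move to the high child.
- Otherwise, since $|A|=|B|$, there are $a\in A$ and $b\in B$ with $u_b<u_a$. Set $D_i=\{b\}$ and $H_i=\{a\}$, and move to the low child.

In both cases $u(D_i)\le u(H_i)$. Let $S_i=H_1\cup\dots\cup H_{i-1}\cup D_i$, and answer with the cheapest of $S_1,\dots,S_i$ under $\boldsymbol{u}$. At the end, let $H=H_1\cup\dots\cup H_k$.

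Every later $S_l$ and every superset of $H$ contains $H_1\cup\dots\cup H_i$. Under the $i$th call it therefore costs at least as much as $S_i$. This proves (b).

In both cases, $F(D_i)$ equals the upper endpoint of the chosen child's interval, and $F(H_i)$ equals half of that child's scale. The intervals are nested, so $F(S_i)\ge m\lambda$. The scales at least double along the path, so $F(H)\le\lambda(\frac12+\frac14+\cdots)\le\lambda$. This proves (a). ■

**Proof of the lower bound in Theorem 1 :** If $n^{1/4^k}<6$, there is nothing to prove. Otherwise take $m=\lfloor n^{1/4^k}/3\rfloor\ge n^{1/4^k}/6$. By (6), the tree has at most $n$ items. Applying (5) with $Y=\{S_1,\dots,S_k\}$ and $Y'=Y\cup\{H\}$ shows that the ratio is at least $m$. ■

### 5.2 Hiding a Small Improvement

We next place at each leaf many candidate solutions, of which a call can exclude only one. The device of two excluded points whose midpoint is an average of feasible points is classical; see Jeroslow [9].

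Let $0<\epsilon\le1/16$ and $K=\lfloor1/\sqrt{2\epsilon}-1/2\rfloor\ge2$. For $i=1,\dots,K$, define

$$a_i=1-2\epsilon(i+\tfrac12)^2\ge0,\qquad\sigma_i=2\epsilon(i+\tfrac12)^2-\epsilon>0.$$

**Proposition 6** *We have $a_i+\sigma_i=1-\epsilon$ for all $i$. For $i\ne j$,*

$$\frac{a_i+a_j}2+\sqrt{\frac{\sigma_i^2+\sigma_j^2}2}\ge1.$$

**Proof :** The first claim is immediate. Let $p=i+\frac12$ and $q=j+\frac12$. Then $(a_i+a_j)/2=1-\epsilon(p^2+q^2)$, and

$$\begin{aligned}\frac{\sigma_i^2+\sigma_j^2}{2\epsilon^2}&=(p^2+q^2-1)^2+(p^2-q^2)^2\\&=(p^2+q^2)^2+\left((p-q)^2-1\right)\left((p+q)^2-1\right).\end{aligned}$$

The last product is nonnegative when $i\ne j$. ■

**Proof of the lower bound in Theorem 2 :** Let $\ell=\log_2(1/\epsilon)\ge4$, $m=\lceil2/\epsilon^2\rceil$ and $k=\max\{0,\lfloor\Lambda\rfloor-1\}$.

Consider a leaf of scale $\lambda$, and put $V=m\lambda$. We give it a block of items with subsets $P_1,\dots,P_K$ such that

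$$c(P_i)=Va_i/2,\qquad d(P_i)=V^2\sigma_i^2/2.$$

To construct the block, note that

$$\frac{a_i}2=\frac{a_K}2+\epsilon\,\big(K(K+1)-i(i+1)\big),\qquad\frac{\sigma_i^2}2=\frac{\epsilon^2}8\,(4i^2+4i-1)^2.$$

The multipliers of $\epsilon$ and $\epsilon^2/8$ are nonnegative integers, less than $1/(2\epsilon)$ and $4/\epsilon^2$ respectively. We write them in binary. It then suffices to have one item $(Va_K/2,0)$, together with $\lceil\ell-1\rceil$ items $(2^b\epsilon V,0)$ and $\lceil2\ell+2\rceil$ items $(0,2^b\epsilon^2V^2/8)$, where $b=0,1,\dots$. The block has at most $3\ell+4$ items.

The leaf also owns a disjoint copy of the block, with subsets $P_1',\dots,P_K'$. It thus owns at most $8\ell\le3m$ items. If $k=0$, the construction fits because $n\ge8\ell$. If $k\ge1$, it fits by (6), since $3m\le\epsilon^{-3}$ and $4^k\le(\log_2n)/(4\ell)$.

Answer the first $k$ calls as in Proposition 5. At the leaf reached, let $Z_{ij}=H\cup P_i\cup P_j'$ and

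$$Y=\{S_1,\dots,S_k\}\cup\{Z_{ij}:i\ne j\}.$$

By Propositions 5 and 6, $\min_YF\ge V$, whereas

$$F(Z_{ii})\le\frac Vm+(1-\epsilon)V\le\left(1-\epsilon+\frac{\epsilon^2}2\right)V<\frac V{1+\epsilon}. \tag{7}$$

Answer every further call $\boldsymbol{u}$ with a minimizer over $Y$. Say that the call *excludes* $i$ if $u(Z_{ii})<\min_{S\in Y}u(S)$. For $i\ne j$,

$$u(Z_{ii})+u(Z_{jj})=u(Z_{ij})+u(Z_{ji}),$$

so each call excludes at most one index.

If the method makes fewer than $k+K$ calls, some $i$ is never excluded. All answers are then valid for both $Y$ and $Y\cup\{Z_{ii}\}$. By (5) and (7), the ratio exceeds $1+\epsilon$. Therefore

$$Q(n,\epsilon)\ge k+K>(\Lambda-2)+\left(\frac1{\sqrt{2\epsilon}}-\frac32\right).$$

■

## 6 Randomized and Nonadaptive Methods

A randomized method has ratio $\rho$ if, on every instance, it outputs a feasible solution of cost at most $\rho G^*$ with probability at least $2/3$.

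**Theorem 3** *Consider a randomized method that makes at most $q$ calls.*

**(a)** *If it has ratio $1+\epsilon$, where $0<\epsilon\le1/16$ and $n\ge8\log_2(1/\epsilon)$, then $q\ge\frac13\lfloor1/\sqrt{2\epsilon}-1/2\rfloor$.*

**(b)** *If it has a ratio less than an integer $m\ge2$, and $n\ge(4m)^{4^k}$ for an integer $k\ge1$, then $q\ge k/12$.*

*In particular, under the assumptions of (a), $q=\Omega(\epsilon^{-1/2}+\log\log n)$.*

**Proof :** (a) Use the construction of Section 5.2 with $k=0$, and fix a routine for $Y$. On $Y$, the output costs at least $V$ with probability at least $2/3$. Some index $i$ is excluded with probability at most $q/K$.

For $Y\cup\{Z_{ii}\}$, use the routine that gives the same answers except on calls that exclude $i$. The method fails on this instance with probability at least $2/3-q/K$. Hence $q\ge K/3$.

(b) Use the tree of Section 5.1 with no leaf items, and double the size of each set $A$. The same induction bounds the number of items by $4R_k\le(4m)^{4^k}$. Choose a path from the root by fair coin flips. At step $i$, define a set $H_i$ and a family $\mathcal{D}_i$ from the items of the current node as follows.

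- On a move to the high child, $H_i=B$, and $\mathcal{D}_i$ consists of all subsets of $A$ of size $|B|$.
- On a move to the low child, $H_i$ is a uniformly random singleton of $A$, and $\mathcal{D}_i$ consists of all singletons of $B$.

The solutions of *level* $i$ are the sets $H_1\cup\dots\cup H_{i-1}\cup D$ with $D\in\mathcal{D}_i$. Let $Y$ consist of levels $1,\dots,k$. Let $Y'$ also contain $H=\bigcup_iH_i$, at level $k+1$. As in Proposition 5, $\min_YF\ge mF(H)$, so no output is correct for both families. The routines break ties first by least level and then lexicographically.

Say that step $i$ *stops* a call $\boldsymbol{u}$ if $u(D)\le u(H_i)$ for some $D\in\mathcal{D}_i$. The answer then has level at most $i$, depends only on steps $1,\dots,i$, and is the same for $Y$ and $Y'$.

Given the earlier steps, step $i$ stops any fixed $\boldsymbol{u}\ge\boldsymbol{0}$ with probability at least $1/4$. Indeed, let $\beta=\min_{b\in B}u_b$. If at least half of the items of $A$ have $u_a\le\beta$, a high move stops the call. Otherwise a low move stops it with conditional probability at least $1/2$.

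Fix the random choices of the method, and reveal the path gradually. For each call, reveal new steps until one stops it, and end the process if the steps run out. Each call is determined by the steps already revealed, and it reveals at most 4 new steps in expectation. By Markov's inequality, the steps run out with probability at most $4q/k$.

If they do not run out, the method gives the same output on $Y$ and $Y'$. Its two failure probabilities therefore sum to at least $1-4q/k$. This sum is at most $2/3$, so $q\ge k/12$.

The final assertion follows from (a) and from (b) with $m=2$. ■

A method is *nonadaptive* if its calls do not depend on the answers. The piecewise linear method of [4] is of this kind. For a constant ratio, such methods need exponentially more calls than Algorithm 1.

**Theorem 4** *Let $m\ge2$ and $k\ge1$ be integers with $n\ge2^{k+1}m^{6k+2}$. Every deterministic nonadaptive method with $k$ calls has ratio at least $m/2$. Hence any fixed ratio requires $\Omega(\log n)$ nonadaptive calls.*

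**Proof :** Let $N=m^{6k+2}$. Take a set $A_0$ of $2^kN$ items with $(c,d)=(1,0)$, and a set $B_0$ of $2^kN$ items with $(c,d)=(0,1)$. Let the calls be $\boldsymbol{u}^1,\dots,\boldsymbol{u}^k\ge\boldsymbol{0}$.

Let $A_j$ be the more expensive half of $A_{j-1}$ under $\boldsymbol{u}^j$, and let $\alpha_j$ be the least entry of $\boldsymbol{u}^j$ on $A_j$. Under $\boldsymbol{u}^j$, at least $N$ items of $A_0$ cost at most $\alpha_j$, and all $N$ items of $A_k$ cost at least $\alpha_j$. Define $B_j$ and $\beta_j$ in the same way.

For each $j$, at most one $t\in\{1,m^3,\dots,m^{3k}\}$ satisfies

$$t\beta_j/m<\alpha_j<tm^2\beta_j.$$

Choose a $t$ that satisfies this for no $j$, and put $T=mt$. Then $T^2\le N$, and for every $j$,

$$\min\{T\alpha_j,\,T^2\beta_j\}\le t\alpha_j+t^2\beta_j. \tag{8}$$

Let $Y$ consist of all $T$-subsets of $A_0$ and all $T^2$-subsets of $B_0$. Let $H$ consist of $t$ items of $A_k$ and $t^2$ items of $B_k$. By (8), under each call some member of $Y$ costs no more than $H$. So the same answers are valid for $Y$ and $Y\cup\{H\}$. Since $\min_YF=mt$ and $F(H)=2t$, the claim follows from (5). ■

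## 7 The Frank-Wolfe Type Algorithm

In our notation, the Frank-Wolfe type algorithm of [4] starts from a number $s_0>0$ and computes

$$\boldsymbol{x}_k\in\arg\min_{\boldsymbol{x}\in X}\left(\boldsymbol{c}+\frac{\boldsymbol{d}}{2s_{k-1}}\right)'\boldsymbol{x},\qquad s_k=s(\boldsymbol{x}_k),$$

until $s_k=s_{k-1}$. We also stop if $s_k=0$. Finite termination is shown in [4]. The smallest initial weight on $\boldsymbol{d}$ allowed there corresponds to $s_0=\sqrt{\boldsymbol{e}'\boldsymbol{d}}$, where $\boldsymbol{e}$ is the vector of ones.

**Theorem 5** *Let $\boldsymbol{c},\boldsymbol{d}\ge\boldsymbol{0}$, and suppose $s_0\ge s(\boldsymbol{x}^*)$ for some optimal solution $\boldsymbol{x}^*$. This holds if $s_0=\sqrt{\boldsymbol{e}'\boldsymbol{d}}$ or $s_0\ge G^*$.*

**(a)** *(Rate) If $G^*>0$, every iterate satisfies*

$$F(\boldsymbol{x}_k)\le2G^*\max\left\{1,\frac{s_0}{2G^*}\right\}^{1/2^k}.$$

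**(b)** *(Quality) The final iterate satisfies $F(\boldsymbol{x}_k)\le2G^*$. For $s_0=\sqrt{\boldsymbol{e}'\boldsymbol{d}}$, the factor 2 cannot be improved.*

**Proof :** Let $s^*=s(\boldsymbol{x}^*)$. By Eq. (2) with $t^2=s_{k-1}$,

$$F(\boldsymbol{x}_k)+\frac{(s_k-s_{k-1})^2}{2s_{k-1}}\le G^*+\frac{(s^*-s_{k-1})^2}{2s_{k-1}}.$$

If $s_k<s^*\le s_{k-1}$, this gives $F(\boldsymbol{x}_k)<G^*$, which is impossible. By induction, $s_k\ge s^*$ for all $k$. The optimal value $v_k$ of the $k$th call therefore satisfies

$$v_k\le\boldsymbol{c}'\boldsymbol{x}^*+\frac{(s^*)^2}{2s_{k-1}}\le G^*.$$

(a) Proposition 2 with $\tau=2s_{k-1}$ gives

$$s_k\le F(\boldsymbol{x}_k)\le\max\left\{2G^*,\sqrt{2s_{k-1}G^*}\right\}.$$

Dividing by $2G^*$ and applying induction proves the claim.

(b) If $s_k=s_{k-1}$, then $v_k=\boldsymbol{c}'\boldsymbol{x}_k+s_k/2$, so $F(\boldsymbol{x}_k)\le2v_k\le2G^*$. If $s_k=0$, then $F(\boldsymbol{x}_k)=v_k\le G^*$.

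For tightness, take $X=\{\boldsymbol{e}_1,\boldsymbol{e}_2\}$, $\boldsymbol{c}=(0,\frac12+\gamma)$ and $\boldsymbol{d}=(1,0)$, with $\gamma>0$ small. The algorithm stops at $\boldsymbol{e}_1$ with cost 1, while $G^*=\frac12+\gamma$. ■

**Remark:** If $s_0$ is the robust cost of the solution in Proposition 1, part (a) gives ratio $2n^{1/2^{k+2}}$ after $k$ iterations. Ratio 4 is then reached with $\log_2\log_2n+O(1)$ calls. By Theorem 1, the least possible number is $\frac12\log_2\log_2n+O(1)$.

## 8 Conclusions

For nonnegative costs and uncorrelated ellipsoidal uncertainty, the number of nominal problems needed for a good robust solution has two parts. Locating the scale of the optimal value takes a doubly logarithmic number of calls, because in the worst case each call reduces the ratio between the bounds to about its fourth root. Refining the solution to ratio $1+\epsilon$ then takes about $1/\sqrt{2\epsilon}$ calls. In the range covered by Theorem 2, Algorithm 2 is optimal among deterministic methods up to an additive constant.

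We have left open the exact leading constants for randomized methods, and whether fewer calls suffice when $X$ is known to be the set of bases of a matroid.

## References

[1] Atamtürk, A., C. Deck, H. Jeon (2018): Successive quadratic upper-bounding for discrete mean-risk minimization and network interdiction, arXiv:1708.02371.

[2] Ben-Tal, A., A. Nemirovski (1998): Robust convex optimization, *Math. Oper. Res.* 23, 769-805.

[3] Bertsimas, D., M. Sim (2003): Robust discrete optimization and network flows, *Math. Prog.* 98, 49-71.

[4] Bertsimas, D., M. Sim (2004): Robust discrete optimization under ellipsoidal uncertainty sets, manuscript.

[5] Buchheim, C. (2020): A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, *Discrete Appl. Math.* 285, 591-593.

[6] Daskalakis, C., I. Diakonikolas, M. Yannakakis (2010): How good is the Chord algorithm?, *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 978-991. Full version: arXiv:1309.7084.

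[7] Goerigk, M., M. Hughes (2019): Representative scenario construction and preprocessing for robust combinatorial optimization problems, *Optim. Lett.* 13, 1417-1431.

[8] Hassin, R. (1992): Approximation schemes for the restricted shortest path problem, *Math. Oper. Res.* 17, 36-42.

[9] Jeroslow, R. G. (1975): On defining sets of vertices of the hypercube by linear inequalities, *Discrete Math.* 11, 119-124.

[10] Lorenz, D. H., D. Raz (2001): A simple efficient approximation scheme for the restricted shortest path problem, *Oper. Res. Lett.* 28, 213-219.

[11] Magnanti, T. L., D. Stratila (2012): Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148.

[12] Nikolova, E. (2010): Approximation algorithms for reliable stochastic combinatorial optimization, *Proc. APPROX-RANDOM, Lecture Notes in Computer Science* 6302, 338-351.
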